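# Variance Reduction for Marginal Policy Gradients: A Proof by One Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

In many control problems a sampled action $a$ reaches the environment only through a transformation $T(a)$, such as clipping or normalization. Eisenach, Yang, Liu and Liu showed that scoring $T(a)$ in place of $a$ lowers the variance of the policy gradient by exactly an expected conditional Fisher information. Their proof disintegrates the policy and differentiates along the fibers of $T$. We give a shorter proof. Differentiating one change-of-variables formula shows that the variance gap is the mean squared distance between the two estimators, and Bayes' formula rewrites this distance as the conditional information. The first step holds on arbitrary measurable spaces and uses no conditional expectation, law of total variance or unbiasedness lemma. The theorem follows in full, and the proof allows vanishing densities and infinite variances.

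## 1 Introduction

Policy gradient methods often sample from a distribution on $\mathbb R^d$ although the environment accepts only a bounded set of controls. A torque is clipped to an interval, or a vector is normalized to give a direction. The standard estimator still uses the score of the sampled action $a$, so it responds to randomness that the environment never sees.

The *marginal policy gradient* of Eisenach et al. (2019) uses the score of the executed action $b=T(a)$. Their main theorem (their Section 4.2) computes the variance saved. Its proof obtains equality of means from the proof of the policy gradient theorem and splits the variance over states. It then applies a Fisher information decomposition, which rests on two disintegration results and on differentiating under the integral on each fiber of $T$. The authors regard a direct conditioning argument as difficult at this level of generality.

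In this paper we show that the variances can be compared with no conditioning on $b$. Let $g_1$ and $g_2$ be the standard and marginal estimators, and expand $\|g_1-c\|^2$ around $g_2$ for an arbitrary constant $c$. The mean of the cross term is the derivative of a quantity that is identically zero. Minimizing over $c$ gives the variance gap (Lemma 3.5). Conditional distributions are then needed only to express the gap in the form that the theorem asks for.

### 1.1 Related Work

**Bounded Action Spaces.** Fujita & Maeda (2018) prove variance reduction for clipping by treating the two tails separately. The general theorem, the scaled Fisher information and the angular estimator are due to Eisenach et al. (2019). Theirs is the only earlier proof of the full statement that we know.

**Information in a Statistic.** The orthogonality that removes our cross term is classical. It is usually stated as Fisher's identity: the score of a statistic is the conditional expectation of the full score. Proving this by differentiating the same probability on two spaces is a textbook argument (Rao, 1973, Section 5a.4; Schervish, 1995), and we borrow that device. Pollard (2011) proves the identity and the resulting Pythagorean formula under differentiability in quadratic mean, and traces their history. Zamir (1998) uses the chain rule for Fisher information. Ay et al. (2015) write the information loss on manifolds as an integral over fibers, and Ay et al. (2018) prove monotonicity on general sample spaces.

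**Rao–Blackwellization.** The shortest earlier route to the inequality combines Fisher's identity with the law of total variance, in the manner of Blackwell (1947). Su et al. (2026, Theorem 3.1) do this for a policy gradient with a discrete latent variable and square-integrable scores. Our argument is a shortcut through that route, and Section 3.4 compares the two.

## 2 Preliminaries

**Notation and Setup.** The parameter $\theta$ ranges over an open set $\Theta\subseteq\mathbb R^p$, and $\nabla$ is the gradient in $\theta$. States are drawn from a probability measure $\rho$, which in reinforcement learning is the normalized discounted occupancy measure. Functions of a state and an action are jointly measurable. We write $T_*\pi$ for the image of $\pi$ under $T$, and set $\nabla\log f=\nabla f/f$ with $0/0=0$.

**Variance of Random Vectors.** We use the variational form
$$\operatorname{Var}(y)=\inf_{c\in\mathbb R^p}\mathbb E\|y-c\|^2 .$$
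This equals the trace of the covariance when $y$ is square integrable, and is $+\infty$ otherwise.

**Compatible Policies.** We work with the policy class of Eisenach et al. (2019).

**Definition 2.1** (Compatible Measures). A family of probability measures $\{\pi_\theta\}$ is *$\lambda$-compatible* if

- (a) each $\pi_\theta$ has a density $f_\theta$ with respect to $\lambda$,
- (b) $f_\theta(a)$ is differentiable in $\theta$, and
- (c) the hypothesis of the Leibniz rule holds: every parameter has a neighborhood on which $\|\nabla f_\theta\|\le G$ for some $\lambda$-integrable $G$.

A differentiable nonnegative function has zero gradient at its zeros, so $\nabla f_\theta=f_\theta\nabla\log f_\theta$ everywhere. For bounded measurable $\varphi$, the Leibniz rule therefore reads
$$\nabla\int\varphi f_\theta\,d\lambda=\mathbb E_{\pi_\theta}[\varphi\,\nabla\log f_\theta],\tag{1}$$
and the expectation converges absolutely.

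**Remark 2.2.** Eisenach et al. assume the conditions of the Leibniz rule without listing them, and (c) is the usual form. Our variance identities use (c) only through (1), so any other conditions giving (1) serve equally well. The unweighted equation $\nabla\int f_\theta\,d\lambda=\int\nabla f_\theta\,d\lambda$ cannot be the whole assumption. Their policy gradient proof differentiates a weighted integral, and the theorem is false under that equation alone (Appendix A.1).

## 3 Marginal Policy Gradient Estimators

### 3.1 Setup and Regularity Conditions

Let $T$ be a measurable map from $(\mathcal A,\mathcal E,\lambda)$ to $(\mathcal B,\mathcal F)$. For each state $s$, let $\Pi=\{\pi_\theta(\cdot|s)\}$ be a $\lambda$-compatible family with densities $f_\theta(a|s)$. The original theorem has three hypotheses.

**Condition 3.1.** The measure $\lambda$ is a $\sigma$-finite Radon measure on the Borel sets of a metric space $\mathcal A$.

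**Condition 3.2.** The $\sigma$-algebra $\mathcal F$ has a countable generator, and points of $\mathcal B$ are measurable.

**Condition 3.3.** For some $\sigma$-finite $\mu$ with $T_*\lambda\ll\mu$, the family $T_*\Pi$ is $\mu$-compatible. We call its densities $h_\theta(b|s)$.

Eisenach et al. impose $\sigma$-finiteness of $\lambda$ in their Appendix A.2. Remark B.1 shows how to do without it.

**Definition 3.4** (Total Scaled Fisher Information). For a family with $\lambda$-densities $f_\theta$ and a measurable weight $q$, put
$$\mathcal I_{\pi,\lambda}(q,\theta)=\int q^2\,\|\nabla\log f_\theta\|^2 f_\theta\,d\lambda .$$

### 3.2 Variance Reduction Guarantee

Fix $\theta$. Draw $s\sim\rho$ and $a\sim\pi_\theta(\cdot|s)$, and put $b=T(a)$. Let $q(s,b)$ be any real measurable function, for instance the action-value function. The two estimators are
$$g_1=q(s,b)\,\nabla\log f_\theta(a|s),\qquad g_2=q(s,b)\,\nabla\log h_\theta(b|s).$$

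**Lemma 3.5.** *Let $\mathcal A$ and $\mathcal B$ be arbitrary measurable spaces. If $\Pi$ is $\lambda$-compatible and $T_*\Pi$ is $\mu$-compatible, then, in $[0,\infty]$,*
$$\operatorname{Var}(g_1)=\operatorname{Var}(g_2)+\mathbb E\|g_1-g_2\|^2 .\tag{2}$$

*Proof.* Fix $s$, $c\in\mathbb R^p$ and $n\in\mathbb N$. Let $\chi$ be the indicator of $\{\|q\,(g_2-c)\|\le n\}$, and let $\varphi=\chi\,q\,(g_2-c)$. This is a bounded function of $b$ alone, so for every $\theta'\in\Theta$,
$$\int\varphi(T(a))\,f_{\theta'}(a|s)\,d\lambda(a)=\int\varphi(b)\,h_{\theta'}(b|s)\,d\mu(b).$$
Note that $\varphi$ does not depend on $\theta'$. Differentiate the $i$th coordinate in $\theta'_i$ at $\theta'=\theta$, and sum over $i$. By (1),
$$\mathbb E_{\pi|s}\big[\chi\,(g_2-c)^\top g_1\big]=\mathbb E_{\pi|s}\big[\chi\,(g_2-c)^\top g_2\big].$$
Thus the cross term $\chi\,(g_2-c)^\top(g_1-g_2)$ is integrable with mean zero, and
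$$\mathbb E_{\pi|s}\big[\chi\|g_1-c\|^2\big]=\mathbb E_{\pi|s}\big[\chi\|g_2-c\|^2\big]+\mathbb E_{\pi|s}\big[\chi\|g_1-g_2\|^2\big].$$
Let $n\to\infty$ by monotone convergence, integrate over $s$, and take the infimum over $c$. $\square$

This proves the variance reduction. Moreover $g_1-g_2=q\,\nabla\log(f_\theta/h_\theta)$ almost surely, and $f_\theta/h_\theta$ is Bayes' formula for the density of $a$ given $b$. So the last term of (2) is a conditional Fisher information. Appendix B.1 supplies the reference measures for this density and completes the proof of the main theorem.

**Theorem 3.6** (Eisenach et al., 2019). *Assume Conditions 3.1 and 3.3. There are measures $\{\lambda_b\}$ on $\mathcal A$, depending on neither $s$ nor $\theta$, such that the conditional law $\pi|s|b$ of $a$ has $\lambda_b$-density $f_\theta(\cdot|s)/h_\theta(b|s)$, and*
$$\operatorname{Var}_{\rho,\pi}(g_1)=\operatorname{Var}_{\rho,T_*\pi}(g_2)+\mathbb E_{\rho,T_*\pi}\big[\mathcal I_{\pi|s|b,\lambda_b}(q\circ T,\theta)\big].$$
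*Hence the difference of the two variances, whenever it is defined, equals the last term and is nonnegative. If Condition 3.2 also holds, then $\lambda_b$ is concentrated on $T^{-1}(b)$ for $\mu$-almost every $b$.*

### 3.3 Examples

**Clipped Actions.** Let $T$ clip $\mathbb R$ to $[\alpha,\beta]$, where $\alpha<\beta$, and take $\mu=\delta_\alpha+\delta_\beta+\lambda|_{(\alpha,\beta)}$. Inside the interval, $h_\theta=f_\theta$ and $g_1=g_2$. At an endpoint, $h_\theta$ is the mass of a tail, and (1) shows that $\nabla\log h_\theta$ is the mean of $\nabla\log f_\theta$ on that tail. By (2), the variance gap is
$$\mathbb E_\rho\sum_{b\in\{\alpha,\beta\}}h_\theta(b|s)\,q(s,b)^2\,\operatorname{Var}_{\pi|s|b}\big(\nabla\log f_\theta(a|s)\big).$$

**Angular Actions.** Let $T(a)=a/\|a\|$ on $\mathbb R^d\setminus\{0\}$, with Lebesgue measure $\lambda$ and surface measure $\mu$. Let the policy be Gaussian, with mean and positive definite covariance continuously differentiable in $\theta$. Locally in $\theta$ we have $\|\nabla f_\theta\|\le Ce^{-\varepsilon\|a\|^2}$, so both $f_\theta$ and $h_\theta(b|s)=\int_0^\infty f_\theta(rb|s)\,r^{d-1}dr$ define compatible families. Given $b$, the radius $r=\|a\|$ has density $f_{\rm rad}(r|s,b)=r^{d-1}f_\theta(rb|s)/h_\theta(b|s)$. Since $r^{d-1}$ is free of $\theta$, the gap is
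$$\mathbb E\big[q(s,b)^2\,\|\nabla\log f_{\rm rad}(r|s,b)\|^2\big].$$

### 3.4 Discussion

Two choices keep the proof short. First, leaving the center $c$ free means that we never compute the mean of either estimator. This removes the policy gradient theorem, the equal-means lemma and the decomposition of variance over states. Second, we cancel the cross term on the whole space, where the Leibniz rule is a hypothesis. The original proof cancels it on each fiber, and so depends on the Leibniz rule for the conditional families, which it asserts without proof. We also need no reduction to positive densities, and Condition 3.2 plays no part in the identity.

The Rao–Blackwell route uses the same orthogonality as we do, and our saving over it is smaller. That route differentiates over all test sets, identifies $g_2$ with $\mathbb E[g_1|s,b]$, and invokes the law of total variance, whose own proof expands a square. Lemma 3.5 differentiates the one test function that the square calls for, so the two intermediate results drop out. Its only tools are the Leibniz rule and monotone convergence.

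To reach the full theorem, either route must express the gap through the conditional laws named in its statement. For their existence we cite the textbook result on regular conditional distributions, which involves no parameter, derivative or variance.

## A Additional Preliminaries

### A.1 Discussion: The Leibniz Condition

This example supports Remark 2.2 and is not part of the proof. Take a single state, $q=1$ and $\Theta=(-1,1)$. Let $\mathcal A=\{\pm1\}\times(0,1)$, $\mathcal B=\{\pm1\}$ and $T(j,x)=j$, with uniform probability measures $\lambda$ and $\mu$. Choose a smooth odd function $v$, supported in $1\le|t|\le2$, with $|v|\le\frac12$ and $\kappa=\int_1^2v(t)\,t^{-2}dt>0$. Put
$$f_\theta(j,x)=1+j\,v(\theta/x),\qquad\text{so that}\qquad h_\theta(j)=1+j\kappa\theta .$$
For each $\theta$, both $\nabla f_\theta$ and $\nabla h_\theta$ are bounded and odd in $j$, so both integrate to zero. However, $f_\theta(j,x)=1$ for $|\theta|<x$. At $\theta=0$ we therefore get $g_1=0$, while $g_2=j\kappa$ has variance $\kappa^2>0$.

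### A.2 Regular Conditional Distributions

**Proposition A.1** (Kallenberg, 2002, Theorems 6.3 and 6.4). *Let $P$ be a probability measure on a Borel subset of a Polish space, and let $T$ be a measurable map from that set into any measurable space. There is a probability kernel $\{P_b\}$ such that, for all jointly measurable $u\ge0$,*
$$\int u(T(a),a)\,dP(a)=\iint u(b,a)\,dP_b(a)\,d(T_*P)(b).$$

## B Theory

### B.1 Proof of Theorem 3.6

*Reference measures.* We use the standard reweighting to a probability measure (cf. Chang & Pollard, 1997). Choose $w>0$ such that $P=w\lambda$ is a probability. Being $\sigma$-finite and Radon, $\lambda$ is carried by a $\sigma$-compact set. Such a set is Borel in its Polish completion, so Proposition A.1 applies to $P$. Put $m=d(T_*P)/d\mu$ and $\lambda_b=m(b)\,w^{-1}P_b$. Applying the proposition to $u/w$ gives
$$\int u(T(a),a)\,d\lambda(a)=\iint u(b,a)\,d\lambda_b(a)\,d\mu(b).\tag{3}$$

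*Bayes' formula.* Fix $s$ and omit it from the densities and from $q$. Where $h_\theta(b)>0$, put $k_\theta(a|b)=f_\theta(a)/h_\theta(b)$. Since $h_\theta(T(a))>0$ almost surely, applying (3) to $u(b,a)f_\theta(a)\mathbf 1\{h_\theta(b)>0\}$ gives
$$\mathbb E_{\pi|s}\big[u(T(a),a)\big]=\mathbb E_{T_*\pi|s}\Big[\int u(b,a)\,k_\theta(a|b)\,d\lambda_b(a)\Big].$$
This says that $k_\theta(\cdot|b)\lambda_b$ is the conditional law $\pi|s|b$. With $u(b,a)=q(T(a))^2\|\nabla\log k_\theta(a|b)\|^2$, it reads
$$\mathbb E_{\pi|s}\|g_1-g_2\|^2=\mathbb E_{T_*\pi|s}\big[\mathcal I_{\pi|s|b,\lambda_b}(q\circ T,\theta)\big].$$
Integrating over $s$ and substituting into (2) proves the identity.

Under Condition 3.2, a countable generator of $\mathcal F$ separates points, so $u(b,a)=\mathbf 1\{T(a)\ne b\}$ is jointly measurable. Inserting it into (3) proves the last assertion. $\square$

**Remark B.1.** If $\lambda$ is Radon but not $\sigma$-finite, fix $s$ and restrict $\lambda$ to $\bigcup_{\theta\in\Theta\cap\mathbb Q^p}\{f_\theta>0\}$. This set is $\sigma$-finite and, by continuity in $\theta$, contains every $\{f_\theta>0\}$. The same proof applies, with $\lambda_b$ now allowed to depend on $s$.

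### B.2 Compatibility of the Conditional Families

Eisenach et al. state Definition 3.4 only for compatible families. The proof above does not use compatibility of the conditional families, but we verify it so that our $\mathcal I$ has exactly their meaning. The claim is that, for fixed $s$ and $\mu$-almost every $b$, the family $k_\theta(\cdot|b)\lambda_b$ is $\lambda_b$-compatible on the open set $\{\theta:h_\theta(b)>0\}$.

By Definition 2.1(c) and the mean value theorem, countably many balls $U_j$ cover $\Theta$, with $f_\theta+\|\nabla f_\theta\|\le G_j$ on $U_j$ and $G_j\in L^1(\lambda)$. By (3), $\int f_\theta\,d\lambda_b$ is a $\mu$-density of $T_*\pi_\theta$. Hence, outside a single $\mu$-null set of $b$, every $C_j=\int G_j\,d\lambda_b$ is finite and $h_\theta(b)=\int f_\theta\,d\lambda_b$ for all rational $\theta$.

Both sides of this equation are continuous in $\theta$, so it holds for all $\theta$. It follows that $\|\nabla h_\theta(b)\|\le C_j$ on $U_j$, and that $k_\theta$ is a differentiable probability density wherever $h_\theta(b)>0$. On a neighborhood in $U_j$ where $h_\theta(b)\ge\delta>0$, we have $\|\nabla k_\theta\|\le(\delta^{-1}+C_j\delta^{-2})\,G_j$. This bound is $\lambda_b$-integrable, which proves the claim. $\square$
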